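\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ISE}{\mathrm{ISE}}
\newcommand{\CV}{\mathrm{CV}}

\begin{document}

\begin{center}
{\sc\Large Multiplicative Bias Corrected Smoothers\\[1mm] at the Zeros of the Regression Function}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The multiplicative bias correction of a local linear smoother divides the responses by a pilot estimate, and its theory requires the regression function to stay away from zero. We determine what the estimator does at zeros. At each simple zero it develops a spurious wave whose height does not shrink with the sample size. The amplitudes converge to independent Cauchy variables with scale $\pi\E|\varepsilon|$, whatever the slope, the design density and the bandwidths. At the usual bandwidth the integrated square error is of order $n^{-1/5}$ instead of $n^{-4/5}$, and retuning brings it down only to $n^{-1/2}$. The leave-one-out cross validation score diverges. If the regression function vanishes on an interval and the errors are Gaussian, the rescaled integrated square error has a L\'evy limit law, and the error itself can tend to infinity.
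\medskip

\noindent{\bf Index terms:} Nonparametric regression, multiplicative bias correction, Cauchy law, Poisson approximation, cross validation.
\end{abstract}

\section{Introduction}

A local linear smoother takes no notice of the sign of the regression function $m$. Adding a constant to the responses adds the same constant to the fit. If $m$ has two continuous derivatives, the integrated square error at bandwidth $h$ is
$$O_p\Big(h^4+\frac1{nh}\Big),$$
wherever the graph of $m$ lies. The choice $h\asymp n^{-1/5}$ gives the familiar rate $n^{-4/5}$.

The multiplicative bias correction of \citet{LN} and \citet{JLN} gives up this invariance. It divides the responses by a pilot smoother, smooths the ratios, and multiplies the result by the pilot. \citet{HMRB} use local linear smoothers in both steps, with a pilot bandwidth $h_0$ much larger than the second bandwidth $h_1$. They show that this removes the leading bias at a point and leaves the asymptotic variance unchanged, provided that $m$ is bounded below by a positive constant.

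Many curves violate this condition. An energy spectrum from which the background has been subtracted has mean zero between its peaks, and a difference of two spectra can change sign. Three of the four test functions in the global study of \citet{HMRB} also change sign. What does the corrected estimator do at a zero of $m$?

The formula does not make the answer evident. Where the pilot is small in the denominators it is also small in the numerator. The ratio of the two is of order one for most nearby observations, and each observation has a weight of order only $1/(nh_1)$.

Earlier work removes the zeros before the analysis starts. \citet{Glad}, who uses a parametric pilot, suggests adding a constant to the responses, and \citet{HMRB} repeat this advice. In density estimation \citep{JSH,HM} the pilot cannot change sign. Small denominators are known to give local polynomial smoothers an infinite unconditional variance \citep{SG}, but that effect comes from events of vanishing probability. We know of no limit theorem for a multiplicatively corrected smoother whose pilot changes sign. We obtain three kinds of results.
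\begin{itemize}
\item Around each simple zero the estimator contains a wave of width $h_1$ and shape $tK(t)$, where $K$ is the kernel. Its amplitude is asymptotically Cauchy, with a scale that depends only on the mean absolute error. This gives the exact asymptotics of the uniform error and of the integrated square error.
\item On an interval where $m=0$, with Gaussian errors, the uniform error grows like $1/h_0$ and the integrated square error is of order $h_1/h_0^2$. We find both limit laws.
\item If $m$ has a simple zero, the leave-one-out criterion that \citet{HMRB} use to select the bandwidths grows like $nh_1^2$. It therefore does not estimate the prediction error, which stays bounded in probability.
\end{itemize}

It is classical that a symmetrically weighted sum of the reciprocals of Poisson points is Cauchy \citep{LWZ}, and \citet{AW} extend the Cauchy law to Stieltjes transforms of many stationary point processes. There the transform is evaluated at a fixed or independently chosen point. Here it is evaluated at a zero of the pilot, which is computed from the same sample. A single observation moves that zero past many design points, and the main work is to handle this dependence. Our use of one-point and two-point bounds to reach a Poisson limit follows a pattern familiar from \citet{Minami}.

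Section \ref{s:prel} recalls the estimator. The limit theorems are stated in Section \ref{s:main} and evaluated on examples in Section \ref{s:num}. Section \ref{s:proofs} contains the proofs.

\section{Preliminaries}\label{s:prel}

\subsection{Notation}

The observations are $Y_j=m(X_j)+\varepsilon_j$, $j=1,\dots,n$. The $X_j$ are independent real variables with density $f$. The errors are independent copies of a variable $\varepsilon$ with variance $\sigma^2$, and are independent of the design. For a point $x$ and a bandwidth $h$, put $u_j=(X_j-x)/h$. The local linear weights are
$$\omega_j(x;h)=\frac1{nh}\,\frac{S_2-u_jS_1}{S_0S_2-S_1^2}\,K(u_j),\qquad S_l=\frac1{nh}\sum_{j=1}^nu_j^lK(u_j).$$
Errors are measured on a compact interval $I$ of length $|I|>0$. The symbol $\Rightarrow$ denotes convergence in distribution. The positive constants $c$, $C$ and $\eta$ do not depend on $n$ and may change from line to line. An event has \emph{overwhelming probability} if its complement has probability $O(n^{-M})$ for every $M$.

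\subsection{The multiplicative correction}

Let
$$\tilde m_n(x)=\sum_j\omega_j(x;h_0)Y_j,\qquad \check m_n(x)=\sum_j\omega_j(x;h_1)Y_j$$
be the pilot and the ordinary smoother with bandwidth $h_1$. With $W_j=\tilde m_n(X_j)$, the corrected estimator is
$$\widehat m_n(x)=\tilde m_n(x)\sum_j\omega_j(x;h_1)\frac{Y_j}{W_j}.$$
Terms with zero weight are omitted. In all our results the remaining denominators are nonzero with probability tending to one. We write $\ISE=\int_I(\widehat m_n-m)^2$. The analysis starts from the identity
\begin{equation}\label{e:id}
\widehat m_n(x)-\check m_n(x)=\sum_j\omega_j(x;h_1)\{\tilde m_n(x)-\tilde m_n(X_j)\}\frac{Y_j}{W_j}.
\end{equation}
Each term on the right is approximately a multiple of $\psi_{X_j}$, where
$$\psi(t)=tK(t),\qquad \psi_y(x)=\psi\Big(\frac{x-y}{h_1}\Big).$$
These functions have size of order one in the norm
$$\|g\|_n=\sup_I|g|+\Big(\frac1{h_1}\int_Ig^2\Big)^{1/2}.$$

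\section{Theoretical Analysis of the Correction at Zeros}\label{s:main}

\subsection{Assumptions}

Five conditions are in force throughout.
\begin{enumerate}
\item The function $m$ has two continuous derivatives on $\R$.
\item The density $f$ is positive and Lipschitz on a neighborhood of $I$.
\item The law of $\varepsilon$ is symmetric, $\sigma>0$ and $\E\varepsilon^4<\infty$.
\item The kernel $K$ is a symmetric probability density supported in $[-1,1]$. It is of class $C^2$ on $\R$, and $K''$ has bounded variation.
\item The bandwidths are $h_0=c_0n^{-\beta_0}$ and $h_1=c_1n^{-\beta_1}$, with $c_0,c_1>0$, $0<\beta_0<1/3$ and $\beta_0\le\beta_1\le2/3$.
\end{enumerate}
Positivity of $m$ is replaced by one of two alternatives.
\begin{itemize}
\item[(C)] \emph{Crossings.} The function $m$ has $k\ge1$ zeros $x_1<\dots<x_k$ in $I$. They are interior points of $I$, and $m'(x_l)\ne0$.
\item[(F)] \emph{Flat baseline.} The function $m$ vanishes on a neighborhood of $I$.
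\end{itemize}

Assumptions 1 and 3 are those of \citet{HMRB}, and they allow discrete errors. Assumptions 2 and 4 ask more of $f$ and $K$ than that paper does. For powers of $n$, its bandwidth condition reads $0<\beta_0<\beta_1<1/3$. Assumption 5 is wider and includes equal bandwidths.

We fix a compact interval $J$ with $I$ in its interior. It is taken so close to $I$ that assumption 2 holds on a neighborhood of $J$. Under (C) we also require that $m$ have no further zero in $J$, and under (F) that $m=0$ on a neighborhood of $J$. Set $\gamma=m'/f$.

\subsection{Two technical tools}

The first tool reduces the estimator to a sum of reciprocals of pilot values.

\begin{prop}\label{p:approx}
Under (C),
$$\Big\|\widehat m_n-\check m_n-\sum_{j:X_j\in J}\frac{\gamma(X_j)\varepsilon_j}{nW_j}\,\psi_{X_j}\Big\|_n=o_p(1).$$
\end{prop}

The terms that matter are those with $W_j$ of order $1/n$. However, $\varepsilon_j$ itself contributes an amount of order $1/(nh_0)$ to $W_j$, which is much larger. So $W_j$ cannot be replaced by its leave-one-out version. The second tool absorbs the difference into a displacement of the design points that hardly changes their law.

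\begin{lemma}\label{l:dec}
Assume (C) and fix integers $1\le r\le q$. Let $p^-$ be the pilot computed from observations $q+1,\dots,n$. For $i\le r$, let $W_i^\circ$ be the value at $X_i$ of the pilot computed from these observations and a prescribed subset of the first $q$, which may depend on $i$. Put $e=1+\max_{i\le q}|\varepsilon_i|$.

There is an event $\mathcal E$ of overwhelming probability, determined by observations $q+1,\dots,n$, with the following property. Condition on all the errors and on $X_{r+1},\dots,X_n$, and suppose that $\mathcal E$ holds and $e\le1+n^{1/4}$. On the event $\{X_1,\dots,X_r\in J\}$ one can define a vector $\xi\in J^r$ such that
\begin{enumerate}
\item[(i)] the conditional law of $\xi$, restricted to this event, has density $\{1+O(n^{-\eta})\}\prod_{i\le r}f(y_i)$ on $J^r$;
\item[(ii)] $|\xi_i-X_i|\le Ce/(nh_0)$;
\item[(iii)] $W_i^\circ=\{1+O(n^{-\eta})\}\,p^-(\xi_i)$, and $W_i^\circ=p^-(\xi_i)$ whenever $|p^-(\xi_i)|\le c$.
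\end{enumerate}
All the constants are nonrandom.
\end{lemma}

\subsection{Main results}

A Cauchy variable with scale $\lambda$ has characteristic function $e^{-\lambda|t|}$.

\begin{theo}\label{t:cauchy}
Assume (C). With probability tending to one, the pilot has exactly $k$ zeros $z_1<\dots<z_k$ in $I$, and $z_l\to x_l$ in probability. There are random variables $A_{n,1},\dots,A_{n,k}$ such that
$$\Big\|\widehat m_n-\check m_n-\sum_{l=1}^kA_{n,l}\,\psi_{z_l}\Big\|_n=o_p(1)$$
and $(A_{n,1},\dots,A_{n,k})\Rightarrow(A_1,\dots,A_k)$, where the $A_l$ are independent Cauchy variables with scale $\pi\E|\varepsilon|$.
\end{theo}

The limit involves neither $m$, nor $f$, nor the bandwidths. The reason is that the slope cancels in the ratio $\tilde m_n(x)/\tilde m_n(X_j)$. For $x$ at distance of order $h_1$ from $z_l$, and for the design points nearest to $z_l$, this ratio is of order $nh_1f(x_l)$. That is the order of the reciprocal of their weights.

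\begin{theo}\label{t:ise}
Assume (C) and put $\nu=\sigma^2\|K\|_2^2\int_I1/f$. Then
$$\sup_I|\widehat m_n-m|\Rightarrow\|\psi\|_\infty\max_{l\le k}|A_l|$$
and
$$\ISE=h_1\|\psi\|_2^2\sum_{l=1}^kA_{n,l}^2+\frac{\nu}{nh_1}+o_p\Big(h_1+\frac1{nh_1}\Big).$$
\end{theo}

Thus no bandwidths in assumption 5 make the estimator uniformly consistent, although both smoothers from which it is built are. The best order of the integrated square error is $n^{-1/2}$, reached at $\beta_1=1/2$. Since $n^{1/2}\ISE$ is bounded away from zero in probability for each pair of bandwidth sequences, no rule that chooses among a fixed number of such pairs can do better.

\begin{remark}
\citet{HMRB} compute moments after modifying the estimator on an event of vanishing probability. Such a modification leaves the limits above unchanged. For $\beta_1\le1/2$, Fatou's lemma then gives $\E(\ISE)/h_1\to\infty$ for every modified version.
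\end{remark}

\begin{remark}
Theorem \ref{t:cauchy} applies to $m+a$ whenever this function satisfies (C). A shift of the responses that leaves simple crossings only moves the waves, and each one has the same limit law as before.
\end{remark}

On a flat baseline the pilot is smoothed noise, and it changes sign many times.

\begin{theo}\label{t:flat}
Assume (F), Gaussian errors and $\beta_0<\beta_1<1/3$. Put
$$\kappa=\frac2\pi\,|I|\,\frac{\|K'\|_2}{\|K\|_2}\,\E|\varepsilon|.$$
Then, for $t>0$ and a standard normal variable $G$,
$$\PP\Big(h_0\sup_I|\widehat m_n|\le t\Big)\to e^{-\kappa\|\psi\|_\infty/t},\qquad
\frac{h_0^2}{h_1}\,\ISE\Rightarrow\frac{\pi\kappa^2\|\psi\|_2^2}{2G^2}.$$
\end{theo}

In this range, the corrected estimator of the zero function is therefore consistent in $L^2(I)$ if and only if $\beta_1>2\beta_0$. \citet{HMRB} give $\beta_1=1/5$ and $0<\beta_0<1/5$ as an example. On the upper half of that range, $\ISE\to\infty$ in probability.

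Our last result concerns the leave-one-out criterion
$$\CV=\frac1n\sum_{i:X_i\in I}\{Y_i-\widehat m_n^{\,i}(X_i)\}^2,$$
where $\widehat m_n^{\,i}$ is computed without observation $i$ in either step.

\begin{theo}\label{t:cv}
Assume (C) and $\beta_0<\beta_1<1/3$. Suppose that $K(0)>0$ and that $\varepsilon$ has a bounded density. Then $\CV/(nh_1^2)$ and its reciprocal are both $O_p(1)$. In particular, $\CV\to\infty$ in probability, although $\ISE\to0$.
\end{theo}

Each deletion near a zero of the pilot moves that zero slightly. For a few deletions it lands almost exactly on a design point, and these dominate the criterion.

\section{Numerical examples}\label{s:num}

The figures below are evaluations of the limit laws. They are not simulations, and they say nothing about how large $n$ must be for the limits to apply. In particular, they do not contradict the results of \citet{HMRB} for $n=100$ and a Gaussian kernel.

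\subsection{Local study}

Take Gaussian errors and the triweight kernel $K(t)=\frac{35}{32}(1-t^2)_+^3$. Then $\pi\E|\varepsilon|=\sqrt{2\pi}\,\sigma$ and $\|\psi\|_\infty\approx0.260$. The limiting median height of one wave is about $0.65\sigma$. The table gives the limit of $\PP(\sup_I|\widehat m_n-m|>b\sigma)$ on $I=[0.01,0.99]$. Its last two rows are test functions of \citet{HMRB}.

\begin{center}
\begin{tabular}{|c|c||c|c|c|}
\hline
$m(x)$ & $k$ & $b=1$ & $b=3$ & $b=10$\\
\hline\hline
$x-1/2$ & 1 & 0.368 & 0.136 & 0.041\\
$\sin(5\pi x)$ & 4 & 0.841 & 0.444 & 0.156\\
$\sin(15\pi x)$ & 14 & 0.998 & 0.872 & 0.447\\
\hline
\end{tabular}
\end{center}

\subsection{Global study}

Take $\beta_0=1/7$ and $\beta_1=1/5$. The orders in probability of the integrated square error are as follows.

\begin{center}
\begin{tabular}{|c||c|c|}
\hline
 & local linear & corrected\\
\hline\hline
crossings & $n^{-4/5}$ & $n^{-1/5}$\\
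flat baseline & $n^{-4/5}$ & $n^{3/35}$\\
\hline
\end{tabular}
\end{center}
In the first row, the cross validation score of the corrected estimator is of order $n^{3/5}$.

\section{Proofs}\label{s:proofs}

We write $p$ for the pilot $\tilde m_n$. Except in Section \ref{s:flat}, we replace each $\varepsilon_j$ by $\varepsilon_j\one\{|\varepsilon_j|\le n^{1/4}\}$. This preserves symmetry. It changes the sample with probability at most $n\PP(|\varepsilon|>n^{1/4})$, which tends to zero by assumption 3.

\subsection{Uniform estimates}\label{s:unif}

Let $h$ be $h_0$ or $h_1$. With overwhelming probability, every interval $B$ of length at most $6h$ that meets $J$ satisfies
$$\Big|\#\{j:X_j\in B\}-n\int_Bf\Big|\le C\sqrt{nh}\log n,\qquad
\Big|\sum_{X_j\in B}\varepsilon_j\Big|\le Cnh\,\delta_h,$$
where
$$\delta_h=\frac{\log n}{\sqrt{nh}}+\frac{n^{1/4}\log^2n}{nh}.$$
Both bounds follow from Bernstein's inequality and a union bound. For the first it is enough to take endpoints on a grid of mesh $1/n$. For the second we condition on the design, after which there are at most $n^2$ distinct nonempty sums.

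Integration by parts now gives
\begin{equation}\label{e:bv}
\frac1{nh}\sum_jg(u_j)=f(x)\int g+O(n^{-\eta}),\qquad \frac1{nh}\sum_jg(u_j)\varepsilon_j=O(\delta_h).
\end{equation}
This holds simultaneously for all $x\in J$ and all $g$ supported in $[-3,3]$ with total variation at most a given constant. In particular, $(S_0,S_1,S_2)=f(x)(1,0,\int t^2K)+O(n^{-\eta})$. Also $hS_l'$ and $h^2S_l''$ are $O(n^{-\eta})$, because derivatives of compactly supported functions integrate to zero. Differentiating the weights in $x$, we obtain for $a=0,1,2$
\begin{equation}\label{e:w}
nh^{1+a}\,\omega_j^{(a)}(x;h)=\frac{(-1)^aK^{(a)}(u_j)}{f(x)}+n^{-\eta}g_{x,a}(u_j),
\end{equation}
where $g_{x,a}$ is supported in $[-1,1]$ and has total variation at most $C$.

The weights reproduce affine functions. So Taylor's formula for $m$ at $x$, together with \eqref{e:bv} and \eqref{e:w}, gives
\begin{equation}\label{e:smooth}
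\sup_{x\in J}\Big|\sum_j\omega_j^{(a)}(x;h)Y_j-m^{(a)}(x)\Big|\le C(h^{2-a}+h^{-a}\delta_h).
\end{equation}
Under (F) the term $h^{2-a}$ is absent. By assumption 5, $\delta_{h_0}\le C(nh_0)^{-1/2}\log n$, and both $\delta_{h_0}/h_0$ and $\delta_{h_1}$ are $O(n^{-\eta})$. Hence, with overwhelming probability,
\begin{equation}\label{e:pilot}
\sup_J\big(|p-m|+|p'-m'|+|\check m_n-m|\big)\le Cn^{-\eta}.
\end{equation}
All these estimates remain valid when a fixed number of observations is deleted.

Under (C), choose $\rho>0$ so that the intervals $J_l=[x_l-\rho,x_l+\rho]$ are disjoint, lie in $I$, and contain no zero of $m'$. By \eqref{e:pilot}, $|p'|\ge c$ on each $J_l$ and $|p|\ge c$ on the rest of $J$. The pilot has exactly one zero $z_l$ in $J_l$, and $|z_l-x_l|\le Cn^{-\eta}$.

\subsection{Proof of Lemma \ref{l:dec}}

Let $\mathcal E$ be the event that the estimates of Section \ref{s:unif} hold for observations $q+1,\dots,n$. Given the conditioning variables, $W_i^\circ$ is a function $\Phi_i(y)$ of $y=(X_1,\dots,X_r)\in J^r$. We first show that $\Delta_i(y)=\Phi_i(y)-p^-(y_i)$ satisfies
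\begin{equation}\label{e:delta}
|\Delta_i|\le\frac{Ce}{nh_0},\qquad |\nabla\Delta_i|\le\frac{Ce}{nh_0^2}\le Cn^{-1/12}.
\end{equation}

The pilot at $x$ equals $H(S_0,S_1,S_2,T_0,T_1)$, where $T_l=(nh_0)^{-1}\sum_ju_j^lK(u_j)Y_j$ and
$$H=\frac{S_2T_0-S_1T_1}{S_0S_2-S_1^2}.$$
Split the vector of five sums as $V(x)+U(x,y)$, where $V$ comes from observations $q+1,\dots,n$. On $\mathcal E$ we have $|V'|\le C/h_0$, and $V$ stays in a fixed compact set near which $H$ is smooth. Since $U$ has at most $q$ terms, $|U|\le Ce/(nh_0)$, and its derivatives in $x$ and $y$ are at most $Ce/(nh_0^2)$. Now $\Delta_i$ is $H(V+U)-H(V)$ evaluated at $x=y_i$. The mean value theorem for $H$ and $\nabla H$ gives the first two inequalities in \eqref{e:delta}. The last one follows from $\beta_0<1/3$.

Suppose that $|y_i-x_l|<3\rho/4$. For large $n$ there is a unique $\zeta_i\in J_l$ with $p^-(\zeta_i)=\Phi_i(y)$, and $|\zeta_i-y_i|\le Ce/(nh_0)$. By \eqref{e:pilot} for $p^-$ and by \eqref{e:delta},
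$$\frac{\partial\zeta_i}{\partial y_j}=\frac{\one\{i=j\}\,(p^-)'(y_i)+\partial_j\Delta_i}{(p^-)'(\zeta_i)}=\one\{i=j\}+O(n^{-\eta}).$$
Fix a smooth function $0\le\chi\le1$ that equals one within $\rho/2$ of the points $x_l$ and vanishes at distance more than $2\rho/3$ from them. Define
$$\xi=y+D(y),\qquad D_i(y)=\chi(y_i)(\zeta_i-y_i),$$
with $D_i=0$ where $\chi(y_i)=0$. Then (ii) holds and $|\nabla D|=O(n^{-\eta})$.

The map $y\mapsto\xi$ is injective because $D$ is a contraction. It sends $J^r$ into itself, because $D$ is small and $D_i$ vanishes unless $y_i\in I$. It is also onto. Indeed, given $\xi\in J^r$, the map $y\mapsto\xi-D(y)$ is a contraction of the set $\{y\in J^r:|y-\xi|\le\sup|D|\}$ into itself, and so has a fixed point. The Jacobian is $1+O(n^{-\eta})$, and so is each ratio $f(y_i)/f(\xi_i)$. The change of variables formula gives (i).

If $\chi(y_i)=1$, then $W_i^\circ=p^-(\xi_i)$ by construction. Otherwise $y_i$ is at distance at least $\rho/2$ from the zeros of $m$. In that case $|p^-(\xi_i)|>c$ and $|W_i^\circ-p^-(\xi_i)|\le Cn^{-\eta}$. This proves (iii). \qed

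\medskip
We record how the lemma will be used. On $\mathcal E$, the substitution $w=p^-(x)$ on $J_l$ gives
\begin{equation}\label{e:level}
\int_{J_l}\one\{p^-\in B\}\,f=\{1+o(1)\}\frac{|B|}{|\gamma(x_l)|},
\end{equation}
uniformly over Borel sets $B\subset[-n^{-1/2},n^{-1/2}]$. It also gives $\int_J\one\{|p^-|\le w\}f\le Cw$ for all $w>0$. Consequently, for $0<w<1/2$,
\begin{equation}\label{e:recip}
\int_J\frac{\one\{|p^-|>w\}}{|p^-|}\,f\le C\log\frac1w,\qquad
\int_J\frac{\one\{|p^-|>w\}}{|p^-|^2}\,f\le\frac Cw.
\end{equation}
We apply the lemma only to variables bounded by a power of $n$. The complement of $\mathcal E$ therefore makes a negligible contribution to their expectations.

\subsection{Proof of Proposition \ref{p:approx}}

By \eqref{e:w} and \eqref{e:pilot}, for $x\in I$ and $|X_j-x|\le h_1$,
$$n\,\omega_j(x;h_1)\{p(x)-p(X_j)\}=\gamma(X_j)\psi_{X_j}(x)+O(n^{-\eta}).$$
Moreover $Y_j/W_j=1+\{\varepsilon_j+O(n^{-\eta})\}/W_j$, and there are $O(nh_1)$ such indices $j$. So with overwhelming probability, provided the denominators are nonzero, \eqref{e:id} gives
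\begin{equation}\label{e:exp}
\widehat m_n(x)-\check m_n(x)=O(h_1)+\sum_{|X_j-x|\le h_1}\frac{\gamma(X_j)\psi_{X_j}(x)\varepsilon_j+O(n^{-\eta})(1+|\varepsilon_j|)}{nW_j}
\end{equation}
uniformly on $I$. The indicator of an interval of length $2h_1$ has norm $\|\cdot\|_n$ at most $3$. The norm in the proposition is therefore at most
$$Ch_1^{1/2}+Cn^{-\eta}\,\frac1n\sum_{X_j\in J}\frac{1+|\varepsilon_j|}{|W_j|}.$$

Apply Lemma \ref{l:dec} with $r=q=1$. The probability that $|W_j|\le n^{-2}$ for some $X_j\in J$ is $O(1/n)$. By \eqref{e:recip}, the last average restricted to $|W_j|>n^{-2}$ has expectation $O(\log n)$. The bound thus tends to zero in probability. \qed

\subsection{Proof of Theorem \ref{t:cauchy}}

The assertions about the $z_l$ were proved in Section \ref{s:unif}. Fix $L\ge1$ and split the sum in Proposition \ref{p:approx} according to whether $|nW_j|\le L$.

\medskip\noindent\emph{The terms with $|nW_j|\le L$.} With overwhelming probability, each such $X_j$ lies in some $J_l$. Give it the mark $(l,nW_j,\varepsilon_j)$. On $\{1,\dots,k\}\times[-L,L]\times\R$, define the finite measure
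$$\Lambda(\{l\}\times dw\times dv)=|\gamma(x_l)|^{-1}\,dw\,\PP(\varepsilon\in dv).$$
Lemma \ref{l:dec} with $q=r$ and \eqref{e:level} show that, for all Borel sets $B_1,\dots,B_r$,
$$n^r\,\PP(\text{observation $i$ has a mark in $B_i$ for every }i\le r)\to\prod_{i\le r}\Lambda(B_i).$$
Here we also use that the law of the truncated error converges to that of $\varepsilon$ in total variation. Hence the numbers of marks in disjoint Borel sets have joint factorial moments that converge to those of independent Poisson variables. The marks therefore converge to a Poisson process with intensity $\Lambda$. It follows that the variables
$$A_{n,l}^L=\gamma(x_l)\sum_{X_j\in J_l,\ |nW_j|\le L}\frac{\varepsilon_j}{nW_j},\qquad l=1,\dots,k,$$
converge jointly to independent compound Poisson variables. By symmetry, the $l$th limit has characteristic function
$$\exp\Big\{-\frac1{|\gamma(x_l)|}\int_{-L}^L\E\Big(1-\cos\frac{t\gamma(x_l)\varepsilon}{w}\Big)dw\Big\}.$$
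Since $\int_\R\{1-\cos(a/w)\}\,dw=\pi|a|$, this tends to $\exp(-\pi|t|\,\E|\varepsilon|)$ as $L\to\infty$.

For fixed $L$, the sum of $|\varepsilon_j/(nW_j)|$ over the marked points is $O_p(1)$. These points satisfy $|X_j-z_l|\le CL/n=o(h_1)$. Their contribution thus differs from $\sum_lA_{n,l}^L\psi_{z_l}$ by $o_p(1)$ in the norm $\|\cdot\|_n$.

\medskip\noindent\emph{The remaining terms.} Put $\phi(w)=w^{-1}\one\{|w|>L/n\}$ and
$$F_L=\frac1n\sum_{X_j\in J}\gamma(X_j)\varepsilon_j\phi(W_j)\psi_{X_j}.$$
We use the Hilbert norm $\|g\|_*^2=h_1^{-1}\int_\R g^2+h_1\int_\R g'^2$. Since $\sup g^2\le2\int|gg'|\le\|g\|_*^2$, we have $\|g\|_n\le2\|g\|_*$. The function
$$\Gamma(y_1,y_2)=\gamma(y_1)\gamma(y_2)\langle\psi_{y_1},\psi_{y_2}\rangle_*$$
is bounded by $C$ on $J^2$ and has Lipschitz constant $C/h_1$ there. Extend it by zero outside $J^2$. Then
\begin{align*}
\E\|F_L\|_*^2={}&\frac1n\,\E\big[\Gamma(X_1,X_1)\varepsilon_1^2\phi(W_1)^2\big]\\
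&+\frac{n-1}n\,\E\big[\Gamma(X_1,X_2)\varepsilon_1\varepsilon_2\phi(W_1)\phi(W_2)\big].
\end{align*}
By Lemma \ref{l:dec} and \eqref{e:recip}, the first term is at most $C/L+o(1)$.

For the second, use the lemma with $r=q=2$. By (iii), $\phi(W_i)=\{1+O(n^{-\eta})\}\phi(p^-(\xi_i))$. By (ii), $\Gamma(X_1,X_2)=\Gamma(\xi_1,\xi_2)+O(e/(nh_0h_1))$. So by (i) and \eqref{e:recip}, the conditional expectation on $\mathcal E$ is
$$\varepsilon_1\varepsilon_2\Big\{Q+O\Big(\Big(n^{-\eta}+\frac e{nh_0h_1}\Big)\log^2n\Big)\Big\},$$
where
$$Q=\int_{J^2}\Gamma(y_1,y_2)\prod_{i=1}^2\phi(p^-(y_i))f(y_i)\,dy.$$
Both $Q$ and $\mathcal E$ are independent of $(\varepsilon_1,\varepsilon_2)$, so the term containing $Q$ has mean zero. The other term has mean $o(1)$, because $\E(|\varepsilon_1\varepsilon_2|e)\le C$ and $\beta_0+\beta_1<1$. Therefore $\limsup_n\E\|F_L\|_*^2\le C/L$, with $C$ independent of $L$.

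The theorem follows on taking $A_{n,l}=A_{n,l}^{L_n}$, where $L_n\to\infty$ sufficiently slowly. \qed

\subsection{Proof of Theorem \ref{t:ise}}

Let $g_n=\sum_lA_{n,l}\psi_{z_l}$. With probability tending to one, its terms have disjoint supports inside $I$. The first assertion then follows from Theorem \ref{t:cauchy} and \eqref{e:pilot}. Also $\int_Ig_n^2=h_1\|\psi\|_2^2\sum_lA_{n,l}^2$.

Write $\widehat m_n-m=g_n+N+R$, where $N(x)=\sum_j\omega_j(x;h_1)\varepsilon_j$. The conditional bias of $\check m_n$ is $O(h_1^2)$, so Theorem \ref{t:cauchy} gives $\int_IR^2=o_p(h_1)$. Given a design that satisfies the estimates of Section \ref{s:unif}, we have uniformly on $I$
$$\E N(x)^2=\frac{\sigma^2\|K\|_2^2+o(1)}{nh_1f(x)},\qquad \E N(x)^4\le\frac C{(nh_1)^2}.$$
Moreover $N(x)$ and $N(x')$ are conditionally independent when $|x-x'|>2h_1$. Thus $nh_1\int_IN^2$ has conditional mean $\nu+o(1)$ and conditional variance $O(h_1)$.

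Finally, with probability tending to one, the support of $g_n$ lies in a nonrandom set of length $O(n^{-\eta})$. The integral of $N^2$ over this set is $o_p(1/(nh_1))$. By the Cauchy--Schwarz inequality, all the cross products of $g_n$, $N$ and $R$ have integral $o_p(h_1+1/(nh_1))$. \qed

\subsection{Proof of Theorem \ref{t:flat}}\label{s:flat}

The errors are now Gaussian and are not truncated. The estimates of Section \ref{s:unif} still hold with probability tending to one. Write $i\sim j$ if $i\ne j$, $X_i,X_j\in J$ and $|X_i-X_j|\le2h_0$. With probability tending to one,
\begin{equation}\label{e:design}
\frac1n\sum_{X_j\in I}\frac1{f(X_j)}=|I|+O(n^{-1/3}),\qquad
\sum_{i\sim j}\frac{h_0}{|X_i-X_j|}\le n^2h_0\log^2n.
\end{equation}
For the second bound, note that all spacings in $J$ exceed $n^{-3}$ with probability $1-O(1/n)$. The sum restricted to such pairs has mean $O(n^2h_0\log n)$. We condition on a design that satisfies \eqref{e:design} and the design estimates of Section \ref{s:unif}. The limits will not depend on it.

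\medskip\noindent\emph{Gaussian densities.} Put $s=(nh_0)^{-1/2}$ and, for $X_j\in J$,
$$Z_j=\frac{p(X_j)}s,\qquad Z_j'=\frac{h_0p'(X_j)}s,\qquad v_j=\frac{Z_j'\varepsilon_j}{nf(X_j)Z_j}.$$
By \eqref{e:bv} and \eqref{e:w}, the centered Gaussian vector $(Z_j,Z_j',\varepsilon_j)$ has covariance matrix
$$\sigma^2\,\mathrm{diag}\big(\|K\|_2^2/f(X_j),\ \|K'\|_2^2/f(X_j),\ 1\big)+o(1),$$
uniformly in $j$. Its density is thus bounded by $Ce^{-c|\cdot|^2}$. The event $|v_j|>t$ is the event $|Z_j|<|Z_j'\varepsilon_j|/(ntf(X_j))$. Integrating first in $Z_j$ and using dominated convergence, we find
\begin{equation}\label{e:one}
\PP(|v_j|>t)\le\frac C{nt},\qquad ntf(X_j)\,\PP(|v_j|>t)\to\frac\kappa{|I|}.
\end{equation}
The bound holds for all $t>0$, and the limit is uniform in $j$ for fixed $t$.

Let $i\sim j$ and $d=(X_j-X_i)/h_0$. The variable $(Z_j-Z_i)/d$ is the average of $h_0p'/s$ between $X_i$ and $X_j$. By \eqref{e:bv} and \eqref{e:w}, the covariance matrix of $(Z_i,(Z_j-Z_i)/d)$ is therefore uniformly within $o(1)$ of $\sigma^2/f(X_i)$ times the $L^2$ Gram matrix of
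$$K\quad\text{and}\quad\{K(\cdot-d)-K\}/d.$$
At $d=0$ the second function is read as $-K'$. The Gram determinant is continuous and positive on $[-2,2]$. Hence
\begin{equation}\label{e:two}
\text{the density of }(Z_i,Z_j)\text{ is at most }Ch_0/|X_i-X_j|.
\end{equation}

With overwhelming probability, $|\varepsilon_j|+|Z_j'|\le\log n$ for all $X_j\in J$, and then
\begin{equation}\label{e:vb}
|v_j|\le\frac{C\log^2n}{n|Z_j|}.
\end{equation}
With probability tending to one, also $n^{-2}<|Z_j|<n$ for all these $j$. Take expectations with the $Z_j$ restricted to this range. For any set $\mathcal S$ of these indices that is determined by the design, we obtain $\sum_{j\in\mathcal S}|Z_j|^{-1}=O_p(|\mathcal S|\log n)$. In the same way, \eqref{e:design}, \eqref{e:two} and \eqref{e:vb} give
\begin{equation}\label{e:off}
\sum_{i\sim j}|v_iv_j|=O_p(h_0\log^8n)=o_p(1).
\end{equation}

\medskip\noindent\emph{Reduction to the $v_j$.} By \eqref{e:smooth}, $\sup_J|p^{(a)}|\le Csh_0^{-a}\log n$ for $a=1,2$. Since $h_1/h_0=O(n^{-\eta})$, for $x\in I$ and $|X_j-x|\le h_1$ we have
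$$n\,\omega_j(x;h_1)\{p(x)-p(X_j)\}=\frac{p'(X_j)}{f(X_j)}\psi_{X_j}(x)+O\Big(\frac{n^{-\eta}s}{h_0}\Big).$$
Insert this in \eqref{e:id} and multiply by $h_0$. The error terms have total norm at most $Cn^{-1-\eta}\sum_{X_j\in J}|\varepsilon_j/Z_j|=o_p(1)$. The $O(nh_1)$ points within $h_1$ of an endpoint of $I$ have $\sum|v_j|=O_p(h_1\log^3n)$ and may be dropped. Let $\mathcal I$ index the other design points in $I$. Since $\|\check m_n\|_n=o_p(1)+O_p((nh_1^2)^{-1/2})=o_p(1)$, we conclude that
$$\Big\|h_0\widehat m_n-\sum_{j\in\mathcal I}v_j\psi_{X_j}\Big\|_n=o_p(1).$$

Expand the square of the sum. By \eqref{e:off}, the cross products are negligible both uniformly and after integration against $dx/h_1$. In any window of length $2h_1$, the sum of the $v_j^2$ exceeds its largest term by at most the left side of \eqref{e:off}. Therefore
\begin{align*}
\sup_I\Big|\sum_{\mathcal I}v_j\psi_{X_j}\Big|&=\|\psi\|_\infty\max_{\mathcal I}|v_j|+o_p(1),\\
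\frac1{h_1}\int_I\Big(\sum_{\mathcal I}v_j\psi_{X_j}\Big)^2&=\|\psi\|_2^2\sum_{\mathcal I}v_j^2+o_p(1).
\end{align*}

\medskip\noindent\emph{Poisson limit.} We use Theorem 1 of \citet{AGG}. Suppose that each event $B_i$ is independent of the family of events outside a neighborhood of $i$. The number of events that occur is then within $C(b_1+b_2)$ in total variation of the Poisson law with the same mean. Here $b_1$ is the sum of $\PP(B_i)\PP(B_j)$ over neighboring pairs, including $i=j$. The term $b_2$ is the sum of $\PP(B_i\cap B_j)$ over distinct neighbors.

Let $B$ be a finite union of intervals in $(t,\infty]$, with $t>0$, and take $B_j=\{|v_j|\in B\}$ for $j\in\mathcal I$. The variable $v_j$ depends only on errors located within $h_0$ of $X_j$, so the relation $\sim$ provides the neighborhoods. By \eqref{e:one}, $b_1=O(h_0)$. By \eqref{e:design}, \eqref{e:two} and \eqref{e:vb}, $b_2=O(h_0\log^6n)$. By \eqref{e:design} and \eqref{e:one}, the mean count tends to $\kappa\int_Bv^{-2}dv$.

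Convergence of means and void probabilities on finite unions of intervals implies convergence to a simple point process \citep[Proposition 3.22]{Resnick}. So the $|v_j|$ converge on $(0,\infty]$ to a Poisson process with intensity $\kappa v^{-2}dv$. In particular $\PP(\max|v_j|\le t)\to e^{-\kappa/t}$. By \eqref{e:one}, $\E\sum v_j^2\one\{|v_j|\le t\}\le Ct$, so $\sum v_j^2$ converges to the sum of the squared Poisson points. That sum has Laplace transform
$$\exp\Big\{-\kappa\int_0^\infty(1-e^{-\theta v^2})v^{-2}\,dv\Big\}=e^{-\kappa\sqrt{\pi\theta}},$$
which is the transform of $\pi\kappa^2/(2G^2)$. \qed

\subsection{Proof of Theorem \ref{t:cv}}

For $i\ne j$, let $W_j^i$ be the value at $X_j$ of the pilot computed without observation $i$. Put
$$U_{ij}=\frac{(1+|\varepsilon_j|)\,\one\{X_j\in J,\ |X_i-X_j|\le h_1\}}{n^2h_1|W_j^i|}.$$
With overwhelming probability, \eqref{e:pilot} and \eqref{e:exp} hold for all $n$ deleted samples. Thus $|\widehat m_n^{\,i}(X_i)|\le C+Cnh_1\sum_jU_{ij}$ whenever $X_i\in I$.

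\medskip\noindent\emph{Upper bound.} The point $X_i$ is independent of the sample from which it was deleted. Integrating over it first gives a factor $Ch_1$. Lemma \ref{l:dec} then yields $\PP(U_{ij}>t)\le C/(n^2t)+O(n^{-M})$ for every $M$. Hence
$$\PP(\max U_{ij}>t)\le C/t+o(1),\qquad \E\sum U_{ij}^2\one\{U_{ij}\le t\}\le Ct+o(1),$$
and so $\sum U_{ij}^2=O_p(1)$.

The lemma also shows that $|W_j^i|>n^{-3}$ for all $i\ne j$ with $X_j\in J$, with probability tending to one. Restricting to this range and using the lemma with $r=2$ and \eqref{e:recip}, we get
\begin{equation}\label{e:cvoff}
\sum_i\sum_{j\ne j'}U_{ij}U_{ij'}=O_p\Big(\frac{n^3h_1\log^2n}{(n^2h_1)^2}\Big)=o_p(1).
\end{equation}
Therefore $\sum_i(\sum_jU_{ij})^2=O_p(1)$. Since $n^{-1}\sum_{X_i\in I}Y_i^2=O_p(1)$ and $nh_1^2\to\infty$, it follows that $\CV=O_p(nh_1^2)$.

\medskip\noindent\emph{Lower bound.} Choose $b>0$ and a compact interval $B$ of positive length such that $\PP(|\varepsilon|\ge b)>0$ and $|\psi|\ge b$ on $B$. Note that $0\notin B$. Fix $L\ge1$ and put $\tau=L/(n^2h_1)$. Call the pair $(i,j)$ \emph{critical} if
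$$X_j\in J_1,\qquad\frac{X_i-X_j}{h_1}\in B,\qquad|\varepsilon_j|\ge b,\qquad|W_j^i|\le\tau.$$

For a critical pair, $X_i\in I$ and $U_{ij}\ge1/L$. The $j$th term in the expansion \eqref{e:exp} of $\widehat m_n^{\,i}(X_i)$ then has modulus at least $cnh_1/L$. By \eqref{e:cvoff}, the other terms total $o_p(nh_1)$, uniformly over critical pairs. Also $|Y_i|+|\check m_n^{\,i}(X_i)|=O(n^{1/4})=o(nh_1)$. Outside an event of vanishing probability, the existence of a critical pair thus implies $\CV\ge cnh_1^2/L^2$.

Let $N_L$ be the number of critical pairs. To compute its first two moments, apply Lemma \ref{l:dec} after removing the at most four observations involved. The $r$ variable design points are those that occur as second members of a pair. Let $z^-$ be the zero of $p^-$ in $J_1$. By (ii) and (iii), the conditions $X_j\in J_1$ and $|W_j^i|\le\tau$ force
$$|X_j-z^-|\le C\tau+Cn^{1/4}/(nh_0)=o(h_1).$$
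After moving the endpoints of $B$ inward or outward by $o(1)$, the condition on $X_i$ can therefore be replaced by $(X_i-z^-)/h_1\in B$. This no longer involves $X_j$. Now (i) and \eqref{e:level} give
$$\E N_L\to c_*L,\qquad c_*=\frac{2f(x_1)\,|B|\,\PP(|\varepsilon|\ge b)}{|\gamma(x_1)|}.$$

Two distinct pairs $(i,j)$ and $(i',j')$ contribute to $\E N_L(N_L-1)$ as follows.
\begin{itemize}
\item If the four indices are distinct, the same computation with $r=2$ gives a total of $(c_*L)^2+o(1)$.
\item If $i=i'$, the total is $O(n^3\tau^2h_1)=o(1)$.
\item If $i=j'$ or $i'=j$, both members of one pair lie within $o(h_1)$ of $z^-$. This is impossible for large $n$, since $0\notin B$.
\item If $j=j'$, only the condition $|W_j^i|\le\tau$ involves $\varepsilon_{i'}$. The variable $W_j^i$ is affine in $\varepsilon_{i'}$. Its slope is at least $c/(nh_0)$ by \eqref{e:w}, because $K(0)>0$ and $h_1/h_0\to0$. The truncated error has a bounded density apart from an atom of mass $o(1/n)$. Integrating over it thus gives a factor $C\tau nh_0$. By the lemma with $r=1$, the other conditions have probability $O(\tau h_1^2)$. The total is $O(n^4\tau^2h_0h_1^2)=O(h_0)$.
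\end{itemize}
Hence $\mathrm{Var}(N_L)\to c_*L$, and Chebyshev's inequality gives
$$\limsup_n\PP\big(\CV<cnh_1^2/L^2\big)\le\limsup_n\PP(N_L=0)\le\frac1{c_*L}.$$
Letting $L\to\infty$ completes the proof. \qed

\end{document}
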